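# INVERTING THE SPECTRAL HEAD: LOW-SNR TRAINING AT A RATE INDEPENDENT OF SUBJECT VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradients of EEG models have a small, dominant spectral head tied to differences between subjects. AGraSS, Spectra and Muon flatten this head. We ask which scaling of the head makes training time independent of the amplitude $\rho$ of subject variation. Flattening does not. For a strongly convex loss arbitrarily close to least squares, a flat head needs $\Omega(\rho)$ steps, at every batch size, every fixed momentum and every adaptive learning-rate schedule. At a fixed batch size and low signal-to-noise ratio (SNR), the scaling $\sigma\mapsto\sigma^p$ needs $\Omega(\rho^{|1+p|})$ steps in the worst case. Only inversion escapes this bound, and we prove that it succeeds. The stateless rule $\sigma\mapsto\sigma/(1+\sigma^2/\tau^2)$ trains a weight matrix under a smooth, possibly nonconvex, loss with the stationarity bound of SGD on whitened inputs. The guarantee concerns accuracies below the minibatch noise level and has a bias term that vanishes for symmetric noise. It assumes low SNR outside the head, a sufficient batch size, and bounded noise that carries the subject covariance and is spread over enough outputs. For Lipschitz losses and wide layers, injected noise supplies these properties. The amplitude $\rho$ then enters only through the initial loss.

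## 1 INTRODUCTION

Variation between subjects can be much larger than the task-related part of an EEG recording. The AGraSS study (Anonymous, 2027) traces this variation into the optimizer. It reports that a few singular components hold most of the gradient energy, that they are associated with subject identity, and that the spectral tail has low SNR. Its theorem explains the subject-related head at initialization. Its optimizer, like Spectra (Huang et al., 2026), lowers the head to the scale of the tail, and then applies a further attenuation calibrated with subject labels.

These findings leave the design question open: how far must the head be lowered for subject variation to stop slowing down training? Existing theory gives some support to a flat head. Muon (Jordan et al., 2024) flattens the whole spectrum, and it has condition-number-free rates on certain quadratic and factorization problems (Ma et al., 2026). One could also estimate the input covariance and whiten. The appeal of spectral scaling is that it uses nothing beyond the gradient matrix.

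We show that the head has to be pushed *below* the tail, by about the factor by which it originally exceeds it. Our contributions are the following.

- **Flattening leaves a factor $\rho$.** A flat head needs $\Omega(\rho)$ steps on a problem whose whitened condition number is arbitrarily close to one. No choice of learning rates or batch size avoids this at fixed momentum (Theorem 1).
- **Among fixed profiles, only inversion can work.** At low SNR, a head-to-tail update ratio of order $A$ needs $\max\{\rho A,1/(\rho A)\}$ steps in the worst case (Theorem 2). This covers SGD, AGraSS, spectral clipping and all power laws.
- **Inversion works.** Under the noise conditions of Assumption 1, inverse head scaling converges on smooth nonconvex objectives at a rate that does not involve the subject variances, given the initial loss (Theorem 3, Corollary 1). The noise need not be Gaussian or have Kronecker covariance. The rule solves the lower-bound instances in a number of steps independent of $\rho$ (Corollary 2).

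## 2 SPECTRAL SCALING UNDER SUBJECT VARIATION

### 2.1 Model

We use the additive input model of the AGraSS study,
$$x=\xi+Qa,\qquad Q\in\mathbb R^{d\times q},\quad Q^\top Q=I_q. \tag{1}$$
Here $\xi$ collects the class-dependent component and the noise, and $a$ is the subject vector, whose amplitude we denote by $\rho$. We train one matrix $W\in\mathbb R^{m\times d}$. The main example is the risk $f(W)=\mathbb E\,\ell(Wx,y)$, where $\ell$ contains the rest of the network and the loss. We write $\Delta_0=f(W_0)-\inf f$.

One sample returns $\nabla f(W)+\Xi$ with $\mathbb E\,\Xi=0$, and the law of $\Xi$ may depend on $W$. The minibatch gradient $G_t$ is the average of $B$ independent samples at $W_t$. For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants.

### 2.2 Spectral Methods

A *spectral method with memory $H$* forms the momentum
$$M_t=\sum_{j\le t}c_{tj}G_j,\qquad c_{tj}\ge0,\quad c_{tt}=1,\quad \sum_jc_{tj}\le H,$$
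with deterministic weights. Heavy-ball and Nesterov momentum with coefficient $\beta$ have $H=1/(1-\beta)$. From the compact SVD $M_t=\sum_k\sigma_ku_kv_k^\top$, the method sets
$$W_{t+1}=W_t-\sum_k\alpha_{t,k}\,u_kv_k^\top,\qquad \alpha_{t,k}\ge0. \tag{2}$$
The coefficients absorb the learning rate and any normalization. They may depend on the problem and on all gradients seen so far. We assume exact singular vectors and no weight decay.

The method is *flat* if $\alpha_{t,k}$ does not depend on $k$. Muon is flat. Our lower bounds have $d=2$, so the head and the tail have one component each. Spectra is then flat, and AGraSS with head rank one has $\alpha_{t,1}=a_1\alpha_{t,2}$ for a fixed $a_1\in[1/2,1]$.

## 3 THEORETICAL LIMITS OF HEAD SCALING

### 3.1 A Flat Head Does Not Remove Subject Variation

**Theorem 1 (Flat head).** *Let $\rho\ge1$, $\theta\in(0,1]$ and $m\ge3$. Let $x=(a,y)^\top$ with independent uniform $a\in\{\pm\rho\}$ and $y\in\{\pm1\}$. There is a loss $\ell(\cdot,y)$ that is $1$-strongly convex and $(1+\theta)$-smooth, and a bounded symmetric gradient noise, with the following property. For every finite batch size, every flat method with memory $H$ started at $W_0=0$ satisfies, almost surely,*
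$$f(W_t)-\inf f\ge\Delta_0/4\qquad\text{for all }t\le\frac{\theta\rho}{48H}.$$

A flat step that moves the task weight by $\alpha$ changes the response to the subject by $\rho\alpha$. A schedule may try to take a large step and repair the damage afterwards. In our instance, the repair moves the task weight back by as much as the large step gained, up to a term of order $1/\rho$.

### 3.2 The Head-to-Tail Ratio Must Be of Order $1/\rho$

**Theorem 2 (Any fixed profile).** *Fix $H,\Lambda\ge1$, a batch size $B$, $\rho>9H$ and $A>0$. Put $T_*=\max\{\rho A,1/(\rho A)\}$. There is a problem $f(W)=g(W\operatorname{diag}(\rho,1))$ on $\mathbb R^{m\times2}$, with $g$ convex and $2$-smooth, $m=O(B+\log 2T_*)$ and bounded symmetric noise, with the following property. Suppose that a method with memory $H$ starts at $W_0=0$ and satisfies*
$$A\alpha_{t,2}\le\alpha_{t,1}\le\Lambda A\alpha_{t,2}\qquad\text{whenever }\ \sigma_1/\rho,\ \sigma_2\in[2H,18H^2]. \tag{3}$$
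*Then, with probability at least $0.9$, $f(W_t)-\inf f\ge\Delta_0/4$ for all $t\le T_*$.*

The noise in this instance is chosen to dominate the gradient at batch size $B$. Condition (3) restricts the shape of the update and leaves its size free. For fixed $H$ and $p$, the theorem gives the following bounds.

| Method | Order of $A$ | Steps required |
|---|---|---|
| SGD | $\rho$ | $\Omega(\rho^2)$ |
| Muon, Spectra, AGraSS | $1$ | $\Omega(\rho)$ |
| Spectral clipping at a fixed threshold | at least $1$ | $\Omega(\rho)$ |
| $\sigma\mapsto\sigma^p$ | $\rho^p$ | $\Omega(\rho^{\lvert 1+p\rvert})$ |

In the instance, $\sigma_1/\sigma_2$ has order $\rho$. A rule satisfying (3) can therefore be independent of $\rho$ only if $\alpha_1/\alpha_2$ has order $\sigma_2/\sigma_1$.

## 4 INVERSE HEAD SCALING

### 4.1 Key Insight

Replace the inputs $x$ by $Sx$ and the weights $W$ by $WS^{-1}$. The gradient becomes $GS^\top$. If $G$ has full column rank, the matrix $G(G^\top G)^{-1}$ becomes $G(G^\top G)^{-1}S^{-1}$, so it transforms exactly like the weights. This is the invariance behind natural-gradient methods (Amari, 1998; Martens & Grosse, 2015).

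Invariance alone does not give descent, because the preconditioner is built from the same noisy matrix that it multiplies. Take a scalar gradient $\mu\pm1$ with small $\mu$. For $\tau<1$, the mean of $G/(G^2+\tau^2)$ has the sign opposite to $\mu$.

Matrices behave differently. When the noise is spread over many outputs, its leading left singular vectors overlap little with the true gradient. A single minibatch then supplies both a gradient estimate and an accurate estimate of the subject covariance, and the two barely interfere.

### 4.2 Optimization Procedure

**Algorithm 1 (Inverse head scaling).** Given a threshold $\tau$ and a learning rate $\eta$, set
$$\widehat G_t=G_t\big(I+G_t^\top G_t/\tau^2\big)^{-1},\qquad W_{t+1}=W_t-\eta\widehat G_t. \tag{4}$$

The rule maps each singular value $\sigma$ to $\sigma/(1+\sigma^2/\tau^2)$. Components well below $\tau$ are almost unchanged, and components well above $\tau$ become about $\tau^2/\sigma$. It uses no subject labels and stores no state. Each step requires one linear solve of size $\min(m,d)$, which costs more than the low-rank step of AGraSS.

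### 4.3 Convergence Guarantee

**Model and assumptions.** Let $\Sigma\succeq0$, $\lambda>0$ and $D=\Sigma+\lambda I$. In model (1), $\Sigma$ will be the input second moment. The algorithm does not know it. Write $\|U\|_D=\|UD^{1/2}\|_F$ and $\|U\|_{D^{-1}}=\|UD^{-1/2}\|_F$.

**Assumption 1.** There are $L,\nu>0$ and $\kappa,k,r\ge1$ such that, with $\tau^2=\lambda\nu^2/B$, the following hold at every $W$.

- **(A1) Smoothness.** $f(W+U)\le f(W)+\langle\nabla f(W),U\rangle+\frac L2\|U\|_D^2$ for all $U$.
- **(A2) The noise carries $\Sigma$.** $\nu^2\Sigma\preceq\mathbb E\,\Xi^\top\Xi\preceq\kappa\nu^2\Sigma$.
- **(A3) The head is small.** $\|\Xi\|_{D^{-1}}^2\le\nu^2k$ almost surely.
- **(A4) The noise is spread over $r$ outputs.** $\mathbb E(u^\top\Xi v)^2\le(\nu^2/r)\|u\|^2\,v^\top\Sigma v$ for all $u,v$.
- **(A5) The SNR is low outside the head.** The singular values $\bar\sigma_j$ of $\nabla f(W)$ satisfy $\sum_j\bar\sigma_j^2/(\bar\sigma_j^2+\tau^2)\le k$.

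None of these conditions bounds the largest eigenvalues of $\Sigma$.

**Theorem 3 (Inverse head scaling matches whitened SGD).** *Suppose that Assumption 1 holds. Let $\delta\in(0,1)$ and $\iota=2\log(8dBT/\delta)$, and suppose that $\min(r,B)\ge Ck\iota^2$. Run Algorithm 1 with $\eta=h/\lambda$, where $0<h\le1/(5L)$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbb E\left[\frac{\mathbf 1_{\mathcal E}}T\sum_{t<T}\min\Big\{\|\nabla f(W_t)\|_{D^{-1}}^2,\frac{\nu^2}B\Big\}\right]\le C\kappa\left(\frac{\Delta_0}{hT}+\frac{hL\nu^2k}{B}+\frac{\nu^2k^3}{B^2}\right). \tag{5}$$
*The last term can be omitted if $\Xi$ and $-\Xi$ have the same law at every $W$.*

The first two terms form the standard bound (Ghadimi & Lan, 2013) for whitened SGD, $W\leftarrow W-hGD^{-1}$, which must be given $D$. Because of the minimum, (5) certifies a small gradient once its right side is below $\nu^2/B$. For asymmetric noise this requires $B\gtrsim\kappa k^3$.

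### 4.4 Independence of Subject Variation

**Corollary 1 (Subject model).** *In model (1), suppose that $\|\xi\|\le1$ and $a^\top(\mathbb E\,aa^\top)^{-1}a\le\omega$ almost surely. Let $\ell(\cdot,y)$ be $L$-smooth, let $e=\nabla\ell(Wx,y)$ be the back-propagated error, and put $\Sigma=\mathbb E\,xx^\top$.*

*(i) Suppose that at every $W$,*
$$\|e\|\le2\nu,\qquad \operatorname{tr}\operatorname{Cov}(e\mid x)\ge\nu^2,\qquad \mathbb E[ee^\top\mid x]\preceq(\nu^2/r)I.$$
*Then the ordinary sample gradient $ex^\top$ satisfies Assumption 1 with $\lambda=\max(1,B/r)$, $\kappa=4$ and $k=100\omega$.*

*(ii) Suppose instead only that $\|e\|\le1$. Add to each sample's error an independent vector that is uniform on $\{\pm\sqrt{B/m}\}^m$. If $\min(m,B)\ge C\omega\iota^2$, then Algorithm 1 with $\tau=1$ and $\eta\le1/(5L)$ satisfies, for an event $\mathcal E$ of probability at least $1-\delta$,*
$$\mathbb E\left[\frac{\mathbf 1_{\mathcal E}}T\sum_{t<T}\|\nabla f(W_t)\|_{(\Sigma+I)^{-1}}^2\right]\le C\left(\frac{\Delta_0}{\eta T}+\eta L\omega+\frac{\omega^3}B\right).$$

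The leverage $\omega$ is unchanged when the coordinates of $a$ are rescaled. It is $O(q)$ when the whitened coordinates are bounded. The hyperparameters and the bounds thus involve the subject variances only through $\Delta_0$, and for a nonnegative loss and $W_0=0$ we have $\Delta_0\le\mathbb E\,\ell(0,y)$. The whitened norm also controls the ordinary gradient on all non-subject directions:
$$\|\nabla f\,(I-QQ^\top)\|_F\le\sqrt{1+\lambda}\,\|\nabla f\|_{D^{-1}}.$$

**Corollary 2 (Separation).** *With probability at least $0.9$, Algorithm 1 started at $W_0=0$ reaches $f(W_t)-\inf f<\Delta_0/4$ within $T_0$ steps in the following cases, with hyperparameters independent of $\rho$.*

*(i) On the instance of Theorem 1 with $m\ge m_0$. Here $m_0$, $T_0$ and the batch size are absolute constants.*

*(ii) On the instance of Theorem 2 with $B\ge B_0$, using the same batch size $B$. Here $B_0$ and $T_0$ depend only on $H$ and $\Lambda$.*

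## 5 RELATED WORKS

**Head scaling and inverted spectra.** Spectra (Huang et al., 2026) and AGraSS (Anonymous, 2027) lower the head and keep the residual. Jiang et al. (2026) analyze spectral clipping under low-rank noise spikes. In our model the same directions also carry large curvature, and a bounded head update is then still too large. Shumaylov et al. (2026) report that inverted spectra can train as well as Muon, so inversion itself is not a new proposal. Our contribution is the guarantee (5) and the separation from other profiles.

**Conditioning of spectral methods.** Ma et al. (2026) prove condition-number-free rates for momentum-free Muon in two structured problems, along with lower bounds for sign descent. Braun et al. (2026) study spectral descent in phase retrieval with anisotropic inputs. Paquette et al. (2026) find that stochastic Muon acts as a square-root preconditioner on the eigenspaces that the batch resolves, which agrees with the factor $\rho$ in our bounds. Gonon et al. (2026) identify obstructions for fixed step sizes. Du & Su (2026) lower-bound the excess risk of a class that contains Muon with momentum and adaptive steps. Theorem 1 needs only two input dimensions, holds at every batch size, and applies arbitrarily close to least squares.

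**Natural gradients.** K-FAC (Martens & Grosse, 2015) and Shampoo (Gupta et al., 2018) precondition with accumulated second moments. Povey et al. (2015) estimate such moments within a minibatch from per-sample quantities, leaving each sample out of its own preconditioner. Algorithm 1 sees only the averaged gradient. Controlling the resulting dependence is the main step of our proof.

## 6 CONCLUSION

Flattening the spectral head leaves a worst-case cost at least linear in the amplitude of subject variation. Inverting the head removes that cost under our low-SNR assumptions, and among fixed profiles no other order of scaling can. The results concern one weight matrix, smooth losses and optimization error. They do not cover nonsmooth activations, generalization from few subjects, or initializations whose loss grows with $\rho$. We have not tested the rule experimentally.

## A APPENDIX

### A.1 Proofs of the Lower Bounds

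Both proofs track a scalar $w$, which must move from $0$ to $1$, and a vector $u$, which must return to $0$. We show that a potential combining the two can rise only slowly.

**Setting.** Let $\mathcal K=\{(u,w)\in\mathbb R^n\times\mathbb R:\|u\|+w\le2\}$, a translated convex cone. For $z=(u,w)$, let $\Pi(z)$ be the projection onto $\mathcal K$ and let $\operatorname{dist}(z)=\|z-\Pi(z)\|$. The vector $z-\Pi(z)$ lies in the polar cone $\{(v,b):\|v\|\le b\}$, and $\|u\|+w$ is $\sqrt2$-Lipschitz. Hence
$$(z-\Pi(z))_w\ge\frac{\operatorname{dist}(z)}{\sqrt2},\qquad \operatorname{dist}(z)\ge\frac{(\|u\|+w-2)_+}{\sqrt2}. \tag{6}$$

**Lemma 1.** *Let $(u_t,w_t)_{t=0}^T$ satisfy $w_0=0$, with $T\ge1$. Let $c\in(0,1]$, $Y=\max_{t\le T}(2-w_t)$ and $\Psi_t=w_t-c\|u_t\|$. If $\Psi_{t+1}-\Psi_t\le Y/(8T)$ for all $t<T$, then $\|(u_T,w_T-1)\|\ge1/2$.*

*Proof.* We have $Y\ge2$. At a time attaining the maximum, $\Psi\le2-Y$. Therefore $\Psi_T\le2-7Y/8\le1/4$. This gives $|1-w_T|+\|u_T\|\ge3/4$, and the claim follows. □

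*Proof of Theorem 1.* Let $n=m-1$ and
$$g(u,w)=\tfrac12\|u\|^2+\tfrac12(w-1)^2+\tfrac\theta2\operatorname{dist}(u,w)^2.$$
This function is $1$-strongly convex, $(1+\theta)$-smooth and even in $u$. For $z=(z',z'')\in\mathbb R^n\times\mathbb R$, put $\ell(z,y)=g(z',yz'')$. Averaging over the signs of $a$ and $y$ shows that
$$W=\begin{pmatrix}u/\rho&0\\0&w\end{pmatrix}\quad\Longrightarrow\quad f(W)=g(u,w),\qquad \nabla f(W)=\begin{pmatrix}\rho\nabla_ug&0\\0&\partial_wg\end{pmatrix}.$$
Thus $\inf f=0$ and $\Delta_0=1/2$. Let $\Xi$ have upper-left block $\rho\zeta$, with $\zeta$ uniform on the unit sphere of $\mathbb R^n$, and zeros elsewhere.

By induction, $M_t$ and $W_t$ keep this block form, and a flat step normalizes each nonzero column of $M_t$. The first column is almost surely nonzero, because the fresh noise has no atoms. Hence, for some $\alpha_t\ge0$,
$$\|u_{t+1}-u_t\|=\rho\alpha_t,\qquad w_{t+1}=w_t-\alpha_t\operatorname{sign}(\mu_t),\qquad \mu_t=\sum_{j\le t}c_{tj}\,\partial_wg(u_j,w_j).$$

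Fix $1\le T\le\theta\rho/(48H)$ and use the notation of Lemma 1 with $c=1/\rho$. By (6), for $t<T$,
$$\mu_t\ge-HY+\tfrac\theta2(\|u_t\|-Y).$$

If $\mu_t>0$, then $w$ decreases by $\alpha_t$ and $\|u\|$ decreases by at most $\rho\alpha_t$. So $\Psi_{t+1}\le\Psi_t$.

If $\mu_t\le0$, then $\|u_t\|\le3HY/\theta$. Since $\|u_{t+1}\|-\|u_t\|\ge\rho\alpha_t-2\|u_t\|$ and $w$ increases by at most $\alpha_t$,
$$\Psi_{t+1}-\Psi_t\le\frac{2\|u_t\|}\rho\le\frac{6HY}{\theta\rho}\le\frac Y{8T}.$$

Lemma 1 now gives $f(W_T)\ge1/8=\Delta_0/4$. □

*Proof of Theorem 2.* **The instance.** Let $\psi(b)=b^2/2$ for $0\le b\le1$ and $\psi(b)=b-1/2$ for $b>1$. Put $\varepsilon=1/(18\Lambda H^2)$ and
$$g(u,w)=\psi(\operatorname{dist}(u,w))+\varepsilon\,\psi(\|(u,w-1)\|).$$
Both compositions with $\psi$ are Moreau envelopes of distances to convex sets. So $g$ is convex and $2$-smooth, with $\|\nabla g\|\le2$. Its minimum is $0$, and $g(0,0)=\varepsilon/2$. By (6), the first term has nonnegative $w$-derivative everywhere, and this derivative is at least $1/\sqrt2$ when $\|u\|+w\ge4$. The gradient of the second term has norm at most $\varepsilon$.

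Take $n=\lceil B+C\log 2T_*\rceil$, $m=2n+1$ and $Z=W\operatorname{diag}(\rho,1)$. The *$u$-block* consists of the first $n$ entries of one column of $Z$. The *$w$-block* consists of the last $n+1$ entries of the other column, and $w$ is its last entry. Place the $u$-block in the first column if $\rho A\ge1$, and in the second column otherwise. Set $f(W)=g(u,w)$.

Let $\nu=8H\sqrt B$ and $\Xi=\nu E\operatorname{diag}(\rho,1)$. The matrix $E$ has independent uniform entries $\pm1/\sqrt n$ on the $u$-block and on the first $n$ entries of the $w$-block, and zeros elsewhere.

**The singular values.** In each block, the noise part of $M_t\operatorname{diag}(\rho,1)^{-1}$ has $n$ independent coordinates. Each is a Rademacher sum of variance $64H^2\|c_t\|_2^2/n$, where $c_t=(c_{tj})_j$ and $1\le\|c_t\|_2\le H$. A vector of $n$ independent unit-variance coordinates with bounded sub-Gaussian norm has length in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-n/C}$ (Vershynin, 2018, Theorem 3.1.1). By a union bound, with probability at least $0.9$ both noise parts have norm in $[4H,16H^2]$ for all $t\le T_*$. We work on this event.

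The signal part has norm at most $2H$, so both blocks have norm in $[2H,18H^2]$. The columns of $M_t$ have disjoint supports and are therefore its singular components. The first is the head because $\rho>9H$. Thus (3) applies at every step.

**The potential.** Let $b_t$ be the length of the step in the $w$-block of $Z$. By (3), $\|u_{t+1}-u_t\|\in[Rb_t,\Lambda Rb_t]$, where $R=\rho A$ in the first placement and $R=1/(\Lambda\rho A)$ in the second. In both cases $1\le T_*\le\Lambda R$. Fix $1\le T\le T_*$ and use Lemma 1 with $c=\varepsilon/(2R)\le1$.

The $w$-coordinate of the rescaled momentum is noise-free, and we call it $\mu_t$. We always have $\mu_t\ge-\varepsilon H$.

If $\|u_t\|+w_t\ge4$, then $\mu_t\ge1/\sqrt2-\varepsilon H\ge1/2$. Therefore
$$\Psi_{t+1}-\Psi_t\le-\frac{b_t}{36H^2}+c\Lambda Rb_t=0.$$

Otherwise $\|u_t\|\le2+Y\le2Y$, and $w$ increases by at most $\varepsilon b_t/2$. Therefore
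$$\Psi_{t+1}-\Psi_t\le\frac{\varepsilon b_t}2-c\,(Rb_t-2\|u_t\|)\le\frac{2\varepsilon Y}R\le\frac{2\varepsilon\Lambda Y}T\le\frac Y{8T}.$$

Lemma 1 gives $f(W_T)\ge\varepsilon/8=\Delta_0/4$. □

### A.2 Proof of Convergence

We first change coordinates so that the expected damped Gram matrix is the identity. We then show that a single minibatch stays close to this expectation. Finally, we split the expected progress into parts that are even and odd in the noise.

**Setting.** Fix $W$, write $\bar G=\nabla f(W)$ and $s^2=\nu^2/B$, and let
$$\Gamma=\mathbb E\,G^\top G+\tau^2I=\bar G^\top\bar G+B^{-1}\mathbb E\,\Xi^\top\Xi+\tau^2I.$$
By (A2),
$$s^2D\preceq\Gamma\preceq\bar G^\top\bar G+\kappa s^2D. \tag{7}$$
Define
$$M=\bar G\Gamma^{-1/2},\quad X_i=B^{-1}\Xi_i\Gamma^{-1/2},\quad N=\sum_{i\le B}X_i,\quad V=\mathbb E\,N^\top N,\quad J=\tau^2\Gamma^{-1},\quad \pi=\|M\|_F^2.$$
Then $M^\top M+V+J=I$. Conditions (A2)–(A5) and (7) give
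$$\pi\le k,\qquad\|X_i\|_F^2\le\frac kB,\qquad\operatorname{tr}V\le k,\qquad\mathbb E(u^\top X_iv)^2\le\frac{\|u\|^2\,v^\top Vv}{rB}. \tag{8}$$
Summing the last inequality over an orthonormal basis shows that, for any fixed $U\in\mathbb R^{m\times d}$,
$$\|\mathbb E\,U^\top X_iX_i^\top U\|\le\frac{k\|U\|^2}{rB},\qquad\|\mathbb E\,X_i^\top UU^\top X_i\|\le\frac{\|U\|_F^2}{rB},\qquad\mathbb E\|M^\top N\|_F^2\le\frac{k\pi}r. \tag{9}$$

Put
$$P(N)=(M+N)^\top(M+N)+J,\qquad\Phi(N)=(M+N)P(N)^{-1}.$$
The update (4) is then $\widehat G=\tau^2\Phi(N)\Gamma^{-1/2}$. Finally, let
$$\operatorname{err}(N)=\max\{\|M^\top N\|,\|N^\top N-V\|\},\qquad\mathcal G=\{N:\operatorname{err}(N)\le0.1\}.$$
The set $\mathcal G$ is symmetric under $N\mapsto-N$. For $N\in\mathcal G$,
$$0.7I\preceq P(N)\preceq1.3I,\qquad\|M+N\|\le1.2,\qquad\|\Phi(N)\|\le1.2. \tag{10}$$
Also $\|N\|\le1.05$ on $\mathcal G$, so
$$\operatorname{err}(N+X)\le\operatorname{err}(N)+0.03\qquad\text{for }N\in\mathcal G,\ \|X\|\le0.01. \tag{11}$$
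We take the constant in Theorem 3 large enough that $\|X_i\|\le0.01$ and $k/r\le0.01$. Let $\delta_0=8de^{-\iota}=\delta^2/(8dB^2T^2)$.

**Lemma 2 (Concentration).** *For any fixed signs, $\operatorname{err}(\sum_i\pm X_i)\le0.03$ with probability at least $1-\delta_0$.*

*Proof.* Signs do not affect (8) or (9), so we omit them. We use two inequalities.

- A Hilbert-space martingale started at zero, with $B$ increments of norm at most $b$, stays within $b\sqrt{2B\iota}$ of zero with probability at least $1-2e^{-\iota}$ (Pinelis, 1994, Theorem 3.5).
- Consider a $d\times d$ matrix martingale started at zero, with increments of norm at most $b$ and with row and column predictable quadratic variations of norm at most $v$. Its norm stays below $2(\sqrt{v\iota}+b\iota)$ with probability at least $1-2de^{-\iota}$ (Tropp, 2011, Corollary 1.3).

Let $S_j=\sum_{i\le j}X_i$. The first inequality gives $\max_j\|S_j\|_F\le\sqrt{2k\iota}$. Put $\tilde S_j=S_j$ if $\|S_j\|\le2$ and $\|S_j\|_F\le\sqrt{2k\iota}$, and $\tilde S_j=0$ otherwise. Apply the second inequality to three martingales, whose parameters follow from (8) and (9).

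| Increment | $b$ | $v$ |
|---|---|---|
| $M^\top X_j$ | $\sqrt{k/B}$ | $k/r$ |
| $\tilde S_{j-1}^\top X_j$ | $2\sqrt{k/B}$ | $2k\iota/r$ |
| $X_j^\top X_j-V/B$ | $k/B$ | $k/B$ |

Since $\min(r,B)\ge Ck\iota^2$, all three stay below $0.01$. The total failure probability is at most $(2+6d)e^{-\iota}\le\delta_0$.

On the remaining event, use the identity
$$S_j^\top S_j-\frac jBV=\sum_{i\le j}\Big(S_{i-1}^\top X_i+X_i^\top S_{i-1}+X_i^\top X_i-\frac VB\Big).$$
If $\tilde S_i=S_i$ for all $i<j$, the right side has norm at most $0.03$. Then $\|S_j\|^2\le1.03$, so $\tilde S_j=S_j$. Induction up to $j=B$ finishes the proof. □

**Lemma 3 (Expected progress).** *Let $F(N)=\langle M,\Phi(N)\rangle\mathbf 1_{\mathcal G}(N)$. Then $\mathbb EF(N)\ge\pi/2-Ck^3/B$. For symmetric noise, $\mathbb EF(N)\ge\pi/2$.*

*Proof.* **Even part.** For $N\in\mathcal G$, put $S=M^\top N+N^\top M$ and $P_\pm=P(\pm N)$. Then
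$$F(\pm N)=\operatorname{tr}(M^\top MP_\pm^{-1})\pm\tfrac12\operatorname{tr}(SP_\pm^{-1}),\qquad P_+^{-1}-P_-^{-1}=-2P_+^{-1}SP_-^{-1}.$$
Together with (10), this gives
$$\frac{F(N)+F(-N)}2=\tfrac12\operatorname{tr}\big(M^\top M(P_+^{-1}+P_-^{-1})\big)-\tfrac12\operatorname{tr}(SP_+^{-1}SP_-^{-1})\ge0.76\,\pi-4.1\,\|M^\top N\|_F^2.$$
By Lemma 2 and (9),
$$\tfrac12\mathbb E[F(N)+F(-N)]\ge0.76(1-\delta_0)\pi-4.1\,\pi k/r\ge\tfrac23\pi. \tag{12}$$
This proves the symmetric case.

**Odd part.** We follow Lindeberg's replacement method and flip one sample at a time. Let $U_j=\sum_{i<j}X_i-\sum_{i>j}X_i$, which is independent of $X_j$. Then
$$F(N)-F(-N)=\sum_{j\le B}\big[F(U_j+X_j)-F(U_j-X_j)\big].$$
Lemma 2 applied to $U_j+X_j$, together with (11), shows that $\operatorname{err}(U_j)\le0.06$ except with probability $\delta_0$. By (10), $|F|\le1.2\sqrt{\pi d}$ everywhere. The exceptional event therefore contributes at most $2.4\,\delta_0\sqrt{\pi d}$ to the expectation of the $j$-th term.

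Now condition on $U_j$ with $\operatorname{err}(U_j)\le0.06$. By (11), $U_j+tX_j\in\mathcal G$ for $|t|\le1$. Let $\varphi(t)=\Phi(U_j+tX_j)$. Differentiating three times gives a bounded number of products. Each product has three factors $X_j$ or $X_j^\top$, and its other factors have bounded operator norm by (10). Hence $\|\varphi'''(t)\|_F\le C(k/B)^{3/2}$, and Taylor's theorem gives
$$\big|F(U_j+X_j)-F(U_j-X_j)-2\langle M,\varphi'(0)\rangle\big|\le C\sqrt\pi\,(k/B)^{3/2}.$$
The term $\varphi'(0)$ is linear in $X_j$, so its conditional mean is zero. Summing over $j$ and using $B\delta_0\sqrt d\le1/B$, we obtain
$$|\mathbb E[F(N)-F(-N)]|\le C\sqrt{\pi k^3/B}\le\pi/3+Ck^3/B.$$
Combining this with (12) proves the lemma. □

*Proof of Theorem 3.* Consider an auxiliary process that follows Algorithm 1 but skips any step with $N\notin\mathcal G$. By Lemma 2, it skips none of its first $T$ steps on an event $\mathcal E$ of probability at least $1-T\delta_0\ge1-\delta$. On $\mathcal E$ it coincides with Algorithm 1.

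Since $\eta\tau^2=hs^2$, its step from $W$ is $U=-hs^2\Phi(N)\Gamma^{-1/2}\mathbf 1_{\mathcal G}(N)$. We have $\langle\bar G,U\rangle=-hs^2F(N)$. By (7), (8) and (10),
$$\mathbb E\|U\|_D^2\le h^2s^2\,\frac{\mathbb E\|M+N\|_F^2}{0.49}\le2.1\,h^2s^2(\pi+k).$$
Condition (A1), Lemma 3 and $h\le1/(5L)$ now give
$$\mathbb Ef(W+U)\le f(W)-\tfrac14hs^2\pi+1.05\,Lh^2s^2k+Chs^2k^3/B, \tag{13}$$
and the last term is absent for symmetric noise.

Let $\gamma=\|\bar G\|_{D^{-1}}$. Then $\bar G^\top\bar G\preceq\gamma^2D$, so (7) yields
$$s^2\pi\ge\frac{s^2\gamma^2}{\gamma^2+\kappa s^2}\ge\frac{\min(\gamma^2,s^2)}{2\kappa}.$$
Summing (13) over $t<T$ proves (5) for the auxiliary process without the indicator. The summands are nonnegative, so restricting to $\mathcal E$ proves the theorem. □

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* (i) Here $\Xi=ex^\top-\mathbb E\,ex^\top$. Condition (A1) follows from $\mathbb E\|Ux\|^2\le\|U\|_D^2$. The law of total variance and the bound $\|e\|\le2\nu$ give
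$$\nu^2\,v^\top\Sigma v\le\mathbb E\|\Xi v\|^2\le4\nu^2\,v^\top\Sigma v,$$
which is (A2). Condition (A4) follows from $\mathbb E(u^\top\Xi v)^2\le\mathbb E(u^\top e)^2(x^\top v)^2$ by conditioning on $x$.

For (A3), the identity $Qa=x-\xi$ and $\lambda\ge1$ give $Q(\mathbb E\,aa^\top)Q^\top\preceq2D$. Hence $\|D^{-1/2}Qa\|^2\le2\omega$. Since $\omega\ge q\ge1$, we get $\|D^{-1/2}x\|\le1+\sqrt{2\omega}\le2.5\sqrt\omega$, and so $\|\Xi\|_{D^{-1}}\le10\nu\sqrt\omega$.

For (A5), write $\nabla f=\mathbb E[ea^\top]Q^\top+\mathbb E\,e\xi^\top$. The first term has rank at most $q$. By Cauchy–Schwarz,
$$\|\mathbb E\,e\xi^\top\|_F^2\le\|\mathbb E\,ee^\top\|\,\mathbb E\|\xi\|^2\le\nu^2/r\le\tau^2.$$
Thus $\sum_{j>q}\bar\sigma_j^2\le\tau^2$, and the sum in (A5) is at most $q+1\le k$.

(ii) The injected noise leaves the mean gradient unchanged. The perturbed error satisfies the three conditions of (i) with $\nu^2=B$ and $r=mB/(m+B)\ge\min(m,B)/2$. The proofs of (A1)–(A4) used only $\lambda\ge1$, so we may take $\lambda=\tau=1$. Condition (A5) holds because $\|\mathbb E\,e\xi^\top\|_F\le1$. Cauchy–Schwarz, applied to each row, gives $\|\nabla f\|_{D^{-1}}^2\le\mathbb E\|e\|^2\le1=\nu^2/B$. The minimum in (5) is therefore inactive. □

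*Proof of Corollary 2.* Both instances have symmetric noise and satisfy Assumption 1 with $\lambda=\kappa=1$, $L=k=2$ and $r=n$. Condition (A5) is automatic because $d=2$. Take $\delta=0.05$ and write $\gamma_t=\|\nabla f(W_t)\|_{D^{-1}}$. Suppose that $b\le\nu^2/B$ and that the right side of (5) is at most $b/20$. Markov's inequality then gives, with probability at least $0.9$, some $t<T$ with $\gamma_t^2<b$.

(i) Here $\Sigma=\operatorname{diag}(\rho^2,0)$ and $\nu=1$. Strong convexity and $D\preceq2\operatorname{diag}(\rho^2,1)$ give $f(W_t)\le\gamma_t^2$. Take $b=1/B$, let $h$ be a small absolute constant, and let $T=\lceil CB\rceil$. Then $\iota=O(\log B)$. The hypothesis of Theorem 3 therefore holds for a large absolute constant $B\ge8$ and all $n\ge B$. We obtain $f(W_t)<1/8=\Delta_0/4$.

(ii) Here $\Sigma=\operatorname{diag}(\rho^2,1)$ and $\nu^2/B=64H^2$, and $\|\nabla g\|^2\le2\gamma_t^2$. Both terms of $g$ are convex and minimized at $(0,1)$, so
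$$\|\nabla g(u,w)\|\ge\varepsilon\min\{1,\|(u,w-1)\|\}.$$
Take $b=\varepsilon^2/8$. If $\gamma_t^2<b$, then $\|(u_t,w_t-1)\|<1/2$. Such a point lies in $\mathcal K$, so $f(W_t)<\varepsilon/8=\Delta_0/4$. The required $h$ and $T$ depend only on $H$ and $\Lambda$. Since $n\ge B$, the hypothesis of Theorem 3 holds once $B\ge B_0(H,\Lambda)$. □
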